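# When Outliers Are Not a Parameter: The Service Threshold for Individually Fair Min-Sum-Radii

Claude

*Autonomous unpublished manuscript*

## Abstract

Service-aware minimum sum of radii (MSR) requires each retained point to lie within a personal radius of the center that serves it. With $k$ centers and $z$ outliers, service stretch 2 is known to be attainable and optimal in time fixed-parameter tractable (FPT) in $k+z$. We ask what stretch is attainable when only $k$ is a parameter, and show that the threshold is 3. For arbitrary priorities, we give a deterministic algorithm, FPT in $k$, that respects both budgets and has stretch and cost factor $3+\varepsilon$. It applies to every polynomial-time computable monotone symmetric norm of the radii. The main tool is a lemma on ordered set systems: from families that are sufficiently spread out, one can choose sets so that enlarging one of them recovers the coverage lost to all their overlaps. Stretch $3-\delta$ is W[2]-hard, and it remains W[1]-hard for standard neighborhood radii at any constant MSR cost factor. The algorithm also gives a $(3+\varepsilon)$-approximation, FPT in $k$, for priority $k$-center and $k$-supplier with outliers. If $(1+\delta)z$ outliers are allowed, stretch 2 is again attainable in randomized FPT time.

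## 1 Introduction

Individually fair clustering gives each point $x$ a radius $\rho(x)$, called its priority, and asks for a center within a multiple of that radius (Jung et al., 2020; Mahabadi & Vakilian, 2020). Anonymous (2026) observed that for MSR it matters whether this center actually serves $x$. Their algorithm for the resulting service-aware problem has cost factor $2+\varepsilon$ and service stretch 2, and they prove that this stretch is optimal in time FPT in $k+z$. The outlier budget, however, is often a fraction of the data, even when $k$ is small. We study how much of the service guarantee depends on treating $z$ as a parameter.

Earlier results suggest that nothing need be lost. For $k$-center, factor 2 is attainable in polynomial time with priorities alone (Plesník, 1987) and with outliers alone (Chakrabarty et al., 2020). Their combination is less well understood. Bajpai et al. (2021) gave a 9-approximation for priority $k$-center and $k$-supplier with outliers, and factor 3 for two distinct priorities. Chekuri & Song (2024) improved the general factor to $1+3\sqrt3\approx6.196$. These algorithms run in polynomial time and do not control the sum of radii. We know of no better general factor in time FPT in $k$.

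Work on MSR with many outliers does not cover personal service bounds. The unconstrained problem has a polynomial-time $(3+\varepsilon)$-approximation (Buchem et al., 2024), and a recent preprint gives an approximation scheme (arXiv:2612.42237). Taziki & Vakilian (2026) study a common upper bound on all radii. The closest algorithm is that of Gadekar (2026), which obtains factor $3+\varepsilon$ in time FPT in $k$ for radius norms with outliers and group constraints on centers. Like the greedy method of Charikar et al. (2001), it enlarges a ball to absorb an optimal cluster that the ball touches. Priorities break this step. Touching a cluster at $x$ gives stretch 3 for its members $y$ with $\rho(y)\ge\rho(x)$, but the stretch of its other members can be unbounded.

We therefore use an *anchor-or-spread search*. For each cluster, either a short list contains a point that its optimal center can serve, or there is a family of equally profitable or better centers that rarely cover any given point. In the first case we guess the point, use it as an anchor, and pass to smaller priorities. In the second case random choices overlap little, but an exact outlier budget tolerates no loss. We show that one enlargement, directed only toward larger priorities, repays the entire loss. A dynamic program over distance scales bounds the number of priorities that any one search must handle.

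### 1.1 Our contributions

**An algorithm that is FPT in $k$ alone.** Whenever exact service is feasible, we find a solution with at most $k$ centers, at most $z$ outliers, stretch $3+\varepsilon$, and cost at most $3+\varepsilon$ times the exact-service optimum (Theorem 9). The running time is $2^{O(k^2\varepsilon^{-1}\log^2(2k/\varepsilon))}$ times a fixed polynomial. For priority $k$-center and $k$-supplier with outliers, this lowers the factor attainable in FPT time from $6.196$ to $3+\varepsilon$ (Corollary 10).

**A matching lower bound on stretch.** Stretch $3-\delta$ is W[2]-hard regardless of cost. For the maximum-radius norm, cost factor $3-\delta$ is W[2]-hard regardless of stretch (Theorem 11). For MSR with canonical neighborhood radii, stretch $3-\delta$ is W[1]-hard at every constant cost factor (Theorem 13). We do not claim that cost factor 3 is optimal for the sum objective.

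**The role of the exact budget.** With $(1+\delta)z$ outliers, a simple randomized algorithm recovers stretch 2 and cost factor $2+\varepsilon$ in time FPT in $k$ (Theorem 14). The extra unit of stretch is thus the price of meeting a large outlier budget exactly.

After the definitions in Section 2, Section 3 develops the combinatorial tools. Sections 4 and 5 prove the upper and lower bounds, and Section 6 treats relaxed budgets.

## 2 Preliminaries

The input consists of points $P$ and permitted centers $F$ in a common metric $d$, integers $k\ge1$ and $z\ge0$, priorities $\rho:P\to\mathbb R_{\ge0}$, and a service parameter $\lambda$. The model of Anonymous (2026) has $F=P$. We allow general $F$ to include the supplier problem. All numbers are rational, $n=|P\cup F|$, and $N$ is the input length.

**Definition 1.** A *solution* discards at most $z$ points and partitions the rest into at most $k$ clusters with distinct centers in $F$. When $F=P$, each center must belong to its cluster. The solution has *stretch* $t$ if each retained point $x$ is within $t\lambda\rho(x)$ of its own center. Its *cost* under a monotone symmetric norm $\Phi$ on $\mathbb R^k$ is $\Phi(R)$, where $R$ lists the cluster radii, padded with zeros. We write $\mathrm{OPT}_\Phi$ for the least cost at stretch 1, or $\infty$ if stretch 1 is infeasible.

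MSR is the case $\Phi=\ell_1$. We absorb $\lambda$ into $\rho$ and take $\lambda=1$. The *canonical* priority of $x$ is the least radius of a ball around $x$ that contains $\lceil(|P|-z)/k\rceil$ points of $P$.

We use two elementary facts. First, symmetry, monotonicity and the triangle inequality give
$$\|R\|_\infty\,\Phi(\mathbf 1)\le k\,\Phi(R)\qquad(R\ge0).\tag{1}$$

Second, it suffices to find a cover. Suppose we have at most $k$ pairs $(c,r)$ with $c\in F$, and at least $|P|-z$ points $x$ satisfy $d(x,c)\le\min\{r,t\rho(x)\}$ for some pair. Keep the largest radius at each center, assign each center in $P$ to itself, and assign every other covered point to an eligible center. The resulting solution has stretch $t$, and its cost is at most the norm of the given radii.

## 3 Paying for Overlaps

In this section, we prove three lemmas about set families. Families are indexed, so a set may occur more than once. A nonempty family is *$M$-spread* if every element belongs to at most a $1/M$ fraction of its members.

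### 3.1 Hitting or spreading

The first lemma is a version, with values, of the popular-element dichotomy used in sunflower arguments (see Alweiss et al., 2021).

**Lemma 2.** *Let $(E(v))_{v\in C}$ be at most $n$ sets with values $\operatorname{val}(v)$, and let $M>1$. In polynomial time one can find $H\subseteq\bigcup_vE(v)$ and $C'\subseteq C$ such that:*

1. *$|H|\le1+M\ln n$;*
2. *if $C'\neq\emptyset$, then $(E(v))_{v\in C'}$ is $M$-spread;*
3. *if $o\in C$ and $E(o)\cap H=\emptyset$, then $C'\ne\emptyset$ and $\operatorname{val}(v)\ge\operatorname{val}(o)$ for all $v\in C'$.*

*Proof.* To *peel* a family, repeatedly select an element that lies in more than a $1/M$ fraction of the remaining sets, and delete those sets. At most $ne^{-s/M}$ sets survive $s$ steps, so there are at most $1+M\ln n$ steps. The remainder is empty or $M$-spread.

Sort $C$ by nonincreasing value and peel each prefix separately. Take the longest prefix whose remainder is empty, possibly the empty prefix, and let $H$ be the elements selected for it. If this prefix is all of $C$, put $C'=\emptyset$. Otherwise let $C'$ be the remainder of the next prefix. An index $o$ missed by $H$ lies outside the chosen prefix. Hence the next prefix exists, and all its values are at least $\operatorname{val}(o)$. □

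### 3.2 One enlargement repays all overlaps

Let $U$ be a finite totally ordered set, and let $\mathcal A_1,\dots,\mathcal A_m$ be $M$-spread families of subsets of $U$. For a member $A$ of any of these families, define its *enlargement* by
$$\Gamma(A)=\{y\in U\setminus A:\ \text{some member of some }\mathcal A_h\text{ contains }y\text{ and a point }x\in A\text{ with }x<y\}.$$
Put $\gamma(A)=|\Gamma(A)|$. Call two members $A,B$ *compatible* if
$$|A\cap B|\le\frac{\max\{\gamma(A),\gamma(B)\}}{m^2},\qquad |B\cap\Gamma(A)|\le\frac{\gamma(A)}{2m},\qquad |A\cap\Gamma(B)|\le\frac{\gamma(B)}{2m}.\tag{2}$$

**Lemma 3.** *Independent uniform members $A\in\mathcal A_i$ and $B\in\mathcal A_h$ are incompatible with probability at most $(2m^2+4m+2)/M$.*

*Proof.* For any fixed $Z\subseteq U$, spreadness gives $\mathbb E|B\cap Z|\le|Z|/M$. Condition on $A$. The second inequality of (2) holds trivially if $\gamma(A)=0$. Otherwise, by Markov's inequality, it fails with probability at most $2m/M$. The third inequality is symmetric.

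For the first inequality, write $A_{\ge x}=\{y\in A:y\ge x\}$. Say that $B$ *outlasts* $A$ if the two sets intersect and $|B_{\ge x}|\ge|A_{\ge x}|$ for $x=\min(A\cap B)$. If the first inequality fails, the sets intersect, so one outlasts the other. By symmetry, it suffices to show that for each fixed $A$,
$$\Pr\big[B\text{ outlasts }A\text{ and }|A\cap B|\ge s\big]\le\frac{m^2+1}{M},\qquad s=\lfloor\gamma(A)/m^2\rfloor+1.\tag{3}$$

We may assume $|A|\ge s$. Let $Y$ consist of the $s$ largest elements of $A$, and put $Z=Y\cup\Gamma(A)$. This set does not depend on $B$, and $|Z|\le(m^2+1)s$.

Suppose the event in (3) occurs, and let $x=\min(A\cap B)$. Then $|A_{\ge x}|\ge s$, so $Y\subseteq A_{\ge x}$. Every element of $B_{\ge x}\setminus A$ belongs to $\Gamma(A)$. Therefore
$$|B_{\ge x}\setminus Z|\le|A_{\ge x}\setminus Y|=|A_{\ge x}|-s\le|B_{\ge x}|-s.$$
It follows that $|B\cap Z|\ge s$. By Markov's inequality this has probability at most $|Z|/(Ms)$, which proves (3). □

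**Lemma 4.** *Let $A_i\in\mathcal A_i$, $i\in[m]$, be pairwise compatible, and let $j$ maximize $\gamma(A_j)$. Then*
$$\Big|\Gamma(A_j)\cup\bigcup_iA_i\Big|\ge\sum_i|A_i|.$$

*Proof.* Put $\gamma=\gamma(A_j)$. The sizes of the pairwise intersections sum to at most $\binom m2\gamma/m^2\le\gamma/2$, so $|\bigcup_iA_i|\ge\sum_i|A_i|-\gamma/2$. The set $\Gamma(A_j)$ avoids $A_j$ and has at most $\gamma/(2m)$ elements in each other $A_i$. It therefore adds at least $\gamma/2$ new elements. □

## 4 The Anchor-or-Spread Algorithm

In this section, we first solve a subproblem with few distinct priorities. We then divide an arbitrary instance into such subproblems and analyze the combined solution.

### 4.1 Search within one priority window

A *window instance* has a set $W\subseteq P$, priorities $w$ taking at most $L$ values on $W$, a separation $\sigma>0$, and $m\le k$ labels. Each label $i$ has:

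- a nonempty candidate set $F_i\subseteq F$;
- a bonus $b_i:F_i\to\mathbb Z_{\ge0}$;
- a reach $r_i:W\to\mathbb R_{\ge0}$, with $r_i(x)\le r_i(y)$ whenever $w(x)\le w(y)$.

Bonuses will count points served at smaller scales. Write $S_i(v)=\{x\in W:d(x,v)\le r_i(x)\}$. Put $a_i=1$ if $|F_i|=1$, and $a_i=3$ otherwise.

A *selection* $(v_1,\dots,v_m;j)$ consists of candidates $v_i\in F_i$ at pairwise distances greater than $\sigma$, together with a label $j$. It *reaches* $x\in W$ if
$$d(x,v_i)\le a_ir_i(x)\ \text{ for some }i,\qquad\text{or}\qquad d(x,v_j)\le r_j(x)+2\max_hr_h(x).\tag{4}$$
Its *score* is $\sum_ib_i(v_i)$ plus the number of points it reaches.

A search state consists of $U\subseteq W$ and nonempty sets $C_i\subseteq F_i$. Label $i$ is *pinned* if $C_i$ has diameter at most $2\sigma$. To enforce separation, we introduce a copy of $F$, disjoint from $W$, whose elements we call *sites*. For $v\in C_i$, the *trace* $E_i(v)$ consists of the points $S_i(v)\cap U$ and, if $i$ is not pinned, all sites within distance $\sigma$ of $v$. Define
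$$\operatorname{val}_i(v)=b_i(v)+|S_i(v)\cap U|.$$
Set $M=5m^4$, and fix a total order of $W$ along which $w$ is nondecreasing.

Suppose that sets $C_i'\subseteq C_i$ have $M$-spread traces. Then Section 3.2 applies to the families $\mathcal A_i=(S_i(v)\cap U)_{v\in C_i'}$. Call two candidates of different labels a *bad pair* if their sets are incompatible or their distance is at most $\sigma$. To *round*, choose $v_i\in C_i'$ for each $i$ so that the number of bad pairs is at most its expectation under independent uniform choices. The method of conditional expectations does this in polynomial time, since each term depends on only two choices.

**Algorithm 1** Anchor-or-Spread Search for one window

**Input:** A window instance, with initial state $(W,F_1,\dots,F_m)$.
**Output:** The list of recorded selections.

```
procedure SEARCH(U, C_1, ..., C_m)
  for each i, apply Lemma 2 to E_i and val_i on C_i to get H_i and C'_i
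  if every C'_i is nonempty then
      round to get v_1, ..., v_m, and let j maximize γ(S_j(v_j) ∩ U)
      record (v_1, ..., v_m; j) if it is a selection
  for each label i and each e ∈ H_i do
      C ← {v ∈ C_i : e ∈ E_i(v)};  U' ← U
      if e is a point, not a site, then
          U' ← U \ {y : w(y) ≥ w(e) and y ∈ S_i(v) for some v ∈ C}
      branch: call SEARCH with U replaced by U' and C_i replaced by C
```

**Lemma 5.** *Algorithm 1 runs in time $(2kL)^{O(kL)}N^{O(1)}$. At every state, each $y\in W\setminus U$ has a label $i$ such that $d(y,v)\le a_ir_i(y)$ for all $v\in C_i$.*

*Proof.* The sets $U$ and $C_i$ only shrink along a path. A site branch pins its label, whose traces contain no sites afterward. After label $i$ branches on a point $e$, its traces contain only points of priority less than $w(e)$. Each label therefore branches at most $L+1$ times on a path. The depth is at most $D=k(L+1)$, and each state has at most $m(1+M\ln n)$ children. The time bound follows from $(1+\ln n)^D\le D!\exp(1+\ln n)\le3nD^D$.

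Suppose $y$ was removed when label $i$ branched on $e$. Then $w(e)\le w(y)$, and some $v'\in F_i$ has $e,y\in S_i(v')$. Every candidate $v$ that survives this branch has $e\in S_i(v)$. Hence
$$d(v,y)\le d(v,e)+d(e,v')+d(v',y)\le2r_i(e)+r_i(y)\le3r_i(y).$$
If $|F_i|=1$, then $v=v'$ and $d(v,y)\le r_i(y)$. □

**Lemma 6.** *Let $o_i\in F_i$, $i\in[m]$, have pairwise distances greater than $5\sigma$. Then some recorded selection has score at least $\sum_ib_i(o_i)+|\bigcup_iS_i(o_i)|$.*

*Proof.* Start at the root. Whenever some $H_i$ meets $E_i(o_i)$, follow the branch on a common element. This keeps $o_i\in C_i$ for every $i$. The depth is finite, so we arrive at a state in which $H_i\cap E_i(o_i)=\emptyset$ for all $i$. By Lemma 2, each $C_i'$ is nonempty, has spread traces, and contains only candidates of value at least $\operatorname{val}_i(o_i)$.

Consider independent uniform choices $v_i\in C_i'$ and $v_h\in C_h'$ with $i\ne h$. If both labels are pinned, then $d(v_i,v_h)\ge d(o_i,o_h)-4\sigma>\sigma$. Otherwise, say $h$ is not pinned. Then $d(v_i,v_h)\le\sigma$ means that the site $v_i$ lies in $E_h(v_h)$, which has probability at most $1/M$. By Lemma 3, the expected number of bad pairs is at most
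$$\binom m2\frac{2m^2+4m+3}{5m^4}<1.$$
Rounding thus produces no bad pair, and a selection is recorded.

Put $A_i=S_i(v_i)\cap U$. The selection reaches every $A_i$, and it reaches $W\setminus U$ by Lemma 5. It also reaches each $y\in\Gamma(A_j)$. Indeed, there are a label $h$, a candidate $v'\in C'_h$ and a point $x\in A_j$ with $x<y$ and $x,y\in S_h(v')$, so
$$d(v_j,y)\le r_j(x)+r_h(x)+r_h(y)\le r_j(y)+2r_h(y).$$
By Lemma 4, the score is at least
$$|W\setminus U|+\sum_i\operatorname{val}_i(v_i)\ge|W\setminus U|+\sum_i\operatorname{val}_i(o_i)\ge\sum_ib_i(o_i)+\Big|\bigcup_iS_i(o_i)\Big|.\qquad\square$$

### 4.2 Combining priority windows

We next remove the restriction on the number of priorities. Geometric priority classes also appear in Bajpai et al. (2021). We place the window boundaries by a shifting argument in the style of Hochbaum & Maass (1985).

Cost zero is attainable exactly when $|P|-z\le\min\{k,|P\cap F|\}$, and we handle that case directly. Otherwise assume $\mathrm{OPT}_\Phi<\infty$, and fix an optimal solution with center set $O$ and largest radius $\Delta>0$. The algorithm tries every positive distance as $\Delta$. Let $d_0\le\Delta$ be the smallest positive distance. For $\varepsilon\in(0,1]$, put
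$$\eta=\frac1{\lceil10/\varepsilon\rceil},\qquad\beta=3+5\eta,\qquad\theta=\frac{\eta\Delta}k,\qquad\Lambda=\frac{50k}\eta.$$

Let $w(x)$ be $\min\{\Delta,\max\{\rho(x),d_0/10\}\}$ rounded up to an integer power of $1+\eta$. The optimum serves each retained point $x$ within distance $w(x)$. Conversely,
$$d(x,c)\le\beta w(x)\quad\Longrightarrow\quad d(x,c)\le(3+\varepsilon)\rho(x).\tag{5}$$
For $\rho(x)\ge d_0/10$, this follows from $\beta(1+\eta)\le3+\varepsilon$. For smaller $\rho(x)$, the hypothesis gives $d(x,c)<d_0$, so $d(x,c)=0$.

For a shift $s\in\{0,\dots,k-1\}$ and $t\ge1$, define
$$\tau_t=\theta\Lambda^{-s-k(t-1)},\qquad P_t=\{x\in P:w(x)\le\tau_t\}.$$
Put $P_0=P$, and let $W_t=P_t\setminus P_{t+1}$ for $t\ge0$. Let $T$ be the first index with $\tau_T<d_0/10$. Then $P_T=\emptyset$, and $T$ is polynomial in $N$. In each window, including $W_0$, priorities differ by a factor of at most $\Lambda^k$. Each window therefore has at most $L=O(k\varepsilon^{-1}\log(2k/\varepsilon))$ priority values.

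**Lemma 7.** *For some shift there are partitions $\mathcal G_1,\mathcal G_2,\dots$ of $O$, each refining the previous one, with the following property. Each group of $\mathcal G_t$ has diameter at most $\eta\tau_t$, and centers in different groups are more than $50\tau_t$ apart.*

*Proof.* The intervals $(50\tau_t/\Lambda,\,50\tau_t]$, taken over all $t$ and all $k$ shifts, are disjoint. A minimum spanning tree of $O$ has at most $k-1$ edges. Hence, for some shift, none of that shift's intervals contains the length of a tree edge.

Let $\mathcal G_t$ be the components left after deleting the tree edges longer than $50\tau_t$. The remaining edges have length at most $\eta\tau_t/k$, which bounds the diameters. The distance between two centers is at least the length of every edge on their tree path, which gives the separation. □

The algorithm tries every shift and builds a table for each. For $1\le t\le T$, $g\in[k]$ and $u\in F$, the entry $\Pi_t(g,u)$ is a nonempty set of at most $g$ centers, all within $2\eta\tau_t$ of $u$. Its value is
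$$V_t(g,u)=|\{x\in P_t:d(x,\Pi_t(g,u))\le\beta w(x)\}|.$$
Every counted point lies within $(\beta+2\eta)\tau_t\le5\tau_t$ of $u$. Consequently,
$$\text{level-}t\text{ entries at locations more than }10\tau_t\text{ apart count disjoint sets.}\tag{6}$$

Set $\Pi_T(g,u)=\{u\}$. For $t<T$, consider every way to write $g=g_1+\dots+g_m$ with positive integers. For each, run Algorithm 1 on $W_t$ with
$$F_i=\{v\in F:d(u,v)\le\eta\tau_t\},\quad b_i(v)=V_{t+1}(g_i,v),\quad r_i(x)=w(x)+\eta\tau_{t+1},\quad\sigma=10\tau_{t+1}.$$
Each recorded selection yields the set $\bigcup_i\Pi_{t+1}(g_i,v_i)$. This set has at most $g$ centers, all within $\eta\tau_t+2\eta\tau_{t+1}\le2\eta\tau_t$ of $u$. Let $\Pi_t(g,u)$ be a set of largest value among these sets and $\{u\}$.

**Lemma 8.** *For the shift of Lemma 7, every $t\in[T]$, $G\in\mathcal G_t$ and $u\in G$ satisfy*
$$V_t(|G|,u)\ge|\{x\in P_t:d(x,G)\le w(x)\}|.$$

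*Proof.* We use downward induction on $t$. The case $t=T$ is trivial.

For $t<T$, let $G_1,\dots,G_m$ be the groups of $\mathcal G_{t+1}$ inside $G$. Choose $o_i\in G_i$, and consider the call with $g_i=|G_i|$. By Lemma 7, the $o_i$ are candidates and are more than $5\sigma$ apart.

Let $X$ be the set on the right side of the claim. By induction, $|X\cap P_{t+1}|\le\sum_ib_i(o_i)$. The diameter bound on the $G_i$ gives $X\cap W_t\subseteq\bigcup_iS_i(o_i)$. Lemma 6 therefore supplies a selection of score at least $|X|$.

It remains to show that the corresponding center set has value at least this score. By (6), the bonuses count disjoint subsets of $P_{t+1}$. A reached point $x\in W_t$ is within $3w(x)+3\eta\tau_{t+1}$ of some $v_i$. Since $w(x)>\tau_{t+1}$, its distance to $\Pi_{t+1}(g_i,v_i)$ is at most $3w(x)+5\eta\tau_{t+1}\le\beta w(x)$. □

### 4.3 Cost and running-time analysis

Points of $P_1$ need only radii of order $\theta$, so the objective matters only in the top window $W_0$. There we guess a rounded radius profile, as is standard in FPT algorithms for MSR.

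**Theorem 9.** *Let $\Phi$ be a polynomial-time computable monotone symmetric norm, and let $\varepsilon\in(0,1]$. There is a deterministic algorithm with running time*
$$2^{O(k^2\varepsilon^{-1}\log^2(2k/\varepsilon))}N^{O(1)}$$
*that, whenever $\mathrm{OPT}_\Phi<\infty$, returns a solution with at most $k$ centers, at most $z$ outliers, stretch $3+\varepsilon$, and cost at most $(3+\varepsilon)\mathrm{OPT}_\Phi$.*

*Proof.* For each $\Delta$ and each shift, build the table above. Then enumerate:

- a center $c^*\in F$;
- positive integers $g_1,\dots,g_m$ with sum at most $k$;
- radii $R_1=\Delta$ and $R_2,\dots,R_m\in\{0,\theta,2\theta,\dots,\Delta\}$.

For each choice, run Algorithm 1 on $W_0$ with $F_1=\{c^*\}$, with $F_i=F$ for $i>1$, and with
$$b_i(v)=V_1(g_i,v),\qquad r_i(x)=\min\{R_i,w(x)\}+\eta\tau_1,\qquad\sigma=10\tau_1.$$

For each recorded selection $(v_1,\dots,v_m;j)$, define
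$$Q_i=\begin{cases}R_j+2R_1&\text{if }i=j,\\R_1&\text{if }i=1\ne j,\\3R_i&\text{otherwise.}\end{cases}$$
Open all the sets $\Pi_1(g_i,v_i)$. Give one center of the $i$th set radius $Q_i+5\theta$, and give its other centers radius $5\theta$. If these centers and radii cover at least $|P|-z$ points at stretch $3+\varepsilon$, convert them into a solution as in Section 2. Return the cheapest solution found, or report failure if there is none.

*Coverage.* The number of covered points is at least the score of the selection. By (6), the bonuses count distinct points of $P_1$, each within $\beta w(x)\le5\theta$ of an open center. Now let $x\in W_0$ be reached from $v_i$. By (4),
$$d(x,v_i)\le\min\{Q_i,3w(x)\}+3\eta\tau_1.$$
Every center of $\Pi_1(g_i,v_i)$ is within $2\eta\tau_1$ of $v_i$, and hence within $\min\{Q_i+5\theta,\beta w(x)\}$ of $x$. In both cases (5) gives the required stretch.

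*A successful guess.* Take the correct $\Delta$ and the shift of Lemma 7, and write $\mathcal G_1=\{G_1,\dots,G_m\}$. Let $o_i$ be a center of largest optimal radius $R_i^*$ in $G_i$. Number the groups so that $R_1^*=\Delta$. Consider the guess with $c^*=o_1$, with $g_i=|G_i|$, and with $R_i$ equal to $R_i^*$ rounded up to a multiple of $\theta$.

A point of $W_0$ that the optimum serves from $G_i$ belongs to $S_i(o_i)$. By Lemma 8, the optimum serves at most $\sum_ib_i(o_i)$ points of $P_1$. The $o_i$ are more than $5\sigma$ apart, so Lemma 6 gives a selection of score at least $|P|-z$. This selection yields a solution.

*Cost.* Pad $R$ and $Q$ with zeros to length $k$. Let $R'$ be $R$ with coordinates $1$ and $j$ exchanged, so that $R'=R$ if $j=1$. Then $Q\le R+2R'$ coordinatewise, and hence $\Phi(Q)\le3\Phi(R)$. The $R_i^*$ are radii of distinct optimal clusters, so $\Phi(R)\le\mathrm{OPT}_\Phi+\theta\Phi(\mathbf 1)$. By (1), $\theta\Phi(\mathbf 1)\le\eta\,\mathrm{OPT}_\Phi$. The cost is therefore at most
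$$\Phi(Q)+5\theta\Phi(\mathbf 1)\le(3+8\eta)\mathrm{OPT}_\Phi\le(3+\varepsilon)\mathrm{OPT}_\Phi.$$

*Time.* The tables and the final enumeration make $(2k/\varepsilon)^{O(k)}N^{O(1)}$ calls to Algorithm 1. Lemma 5 and the bound on $L$ complete the proof. □

In *priority $k$-supplier with outliers*, priorities are positive, and the goal is to minimize $\lambda$ such that $k$ centers serve at least $|P|-z$ points $x$ within $\lambda\rho(x)$. *Priority $k$-center with outliers* is the case $F=P$.

**Corollary 10.** *Both problems have a deterministic $(3+\varepsilon)$-approximation with the running time of Theorem 9.*

*Proof.* The optimal $\lambda$ is zero or one of the ratios $d(x,c)/\rho(x)$. Run the algorithm for each of these values, and keep the smallest for which it returns a solution. □

## 5 The Factor-Three Service Lower Bound

In this section, we show that stretch below 3 is out of reach when $k$ is the only parameter. Throughout, $F=P$. An *FPT algorithm* is deterministic and runs in time $f(k)N^{O(1)}$ on every input. It must respect both budgets and meet its guarantees whenever stretch 1 is feasible.

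### 5.1 Arbitrary priorities

We use the classical hard metric for $k$-supplier (see Hochbaum & Shmoys, 1986), and let the outlier budget force all centers onto the supplier side. Cygan & Kociumaka (2014) give a related center–supplier equivalence for capacities with outliers.

**Theorem 11.** *Fix $\delta\in(0,1)$. Unless $\mathrm{FPT}=\mathrm{W}[2]$, no FPT algorithm guarantees either of the following:*

1. *stretch $3-\delta$, with unrestricted cost;*
2. *cost at most $(3-\delta)\mathrm{OPT}_{\ell_\infty}$, with any finite stretch.*

*Proof.* Take an instance of the W[2]-complete problem Dominating Set (Downey & Fellows, 1995) with $h\ge k$ vertices. For each vertex $v$, create a supplier $s_v$ of priority 0 and a client $x_v$ of priority 1. Let $d(s_v,x_u)$ be 1 if $v$ dominates $u$, and 3 otherwise. All other distinct pairs have distance 2. This is a metric. Set $z=h-k$.

A dominating set, extended to exactly $k$ vertices, gives a solution of stretch 1 and maximum radius 1. Conversely, at any finite stretch a supplier can be retained only as a center. The outlier budget then forces all $k$ centers to be suppliers and all clients to be retained. If the stretch or the maximum radius is below 3, these centers form a dominating set. Running either algorithm and checking its output thus decides the instance. □

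Part 1 also holds with supplier priority $1/3$, since at stretch below 3 a supplier can still be served only by itself. Hence the constant 3 in Corollary 10 is optimal even for priority $k$-center with outliers.

### 5.2 Canonical priorities

For canonical priorities we need a gap version of Set Cover. The next construction follows the method of Karthik et al. (2019) and Lin (2019), which uses the partition gadget of Feige (1998). We include a proof because we need the uncovered fraction to depend only on the parameters.

**Lemma 12.** *Let $G$ be a graph whose vertices have $\kappa\ge2$ colors, let $t\ge1$, and put $K=\binom\kappa2$. For a computable integer $J=J(\kappa,t)$, one can construct in time $f(\kappa,t)|G|^{O(1)}$ a set family on a nonempty universe $\Omega$ such that:*

- *if $G$ has a clique with one vertex of each color, then $K$ distinct members cover $\Omega$;*
- *otherwise, any $t$ or fewer members leave at least $|\Omega|/J$ elements uncovered.*

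*Proof.* Let $p$ be the least prime with $p\ge4t^2$. Identify the vertices with distinct vectors of $\mathbb F_p^\ell$, with $\ell\ge1$ as small as possible. Let $\Omega$ consist of all pairs $(a,\varphi)$ with $a\in\mathbb F_p^\ell$ and $\varphi:\mathbb F_p^\kappa\to\binom{[\kappa]}2$.

An edge $uv$ whose endpoints have distinct colors $i,j$ *agrees* with $(a,y)$ if $y_i=\langle a,u\rangle$ and $y_j=\langle a,v\rangle$. The family has one set for each such edge. That set contains $(a,\varphi)$ if the edge agrees with $(a,y)$ for some $y$ with $\varphi(y)=\{i,j\}$.

Suppose $u_1,\dots,u_\kappa$ is a multicolored clique. Given $(a,\varphi)$, put $y_i=\langle a,u_i\rangle$. The clique edge with colors $\varphi(y)$ covers $(a,\varphi)$.

Suppose there is no such clique, and fix at most $t$ edges. Two distinct vertices have the same inner product with a uniform $a$ with probability $1/p$. Thus, for at least half of all $a$, the map $\langle a,\cdot\rangle$ is injective on the endpoints of the fixed edges. For such an $a$ and any $y$, some color pair has no fixed edge agreeing with $(a,y)$. Otherwise, by injectivity, the agreeing edges would use a single vertex of each color and form a clique. Letting $\varphi(y)$ be such a pair, for each $y$, gives an uncovered element $(a,\varphi)$. We may therefore take $J=2K^{p^\kappa}$. □

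**Theorem 13.** *Fix $\alpha\ge1$ and $\delta\in(0,1)$. Unless $\mathrm{FPT}=\mathrm{W}[1]$, no FPT algorithm for MSR with canonical priorities and $\lambda=1$ guarantees both stretch $3-\delta$ and cost at most $\alpha\,\mathrm{OPT}_{\ell_1}$.*

*Proof.* We may take $\alpha$ to be an integer. We reduce from Multicolored Clique, which is W[1]-hard (Fellows et al., 2009). Apply Lemma 12 with $t=3\alpha(K+1)$. If there are fewer than $K$ sets, or some element lies in no set, answer no. Otherwise put
$$D=tJ,\qquad k=K+D,\qquad s=|\Omega|,\qquad q=Ds+s.$$
The parameter $k$ depends only on $\kappa$ and $\alpha$. Create:

- for each set, a *set block* of $q$ points at mutual distance $1/3$;
- for each element, $D$ *clients*, giving $Ds$ clients in total;
- $D$ *padding blocks*, each with $Ds$ points at mutual distance $1/D$.

A client is at distance 1 from every point of a set block whose set contains its element, and at distance 3 from the other set blocks. Distinct clients are at distance 2, as are points of distinct set blocks. Each padding block is at distance $\alpha(K+1)+1\ge3$ from all points outside it. These distances form a metric.

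Set $z=|P|-kq$, which is nonnegative because there are at least $K$ sets. The canonical rank is then $q$. Set-block points have priority $1/3$, clients have priority 1, and padding points have priority $\alpha(K+1)+1$.

In a yes-instance, open one center in each of $K$ covering set blocks and one in each padding block. They serve $Kq+Ds+D^2s=kq$ points at stretch 1, with cost at most $K+1$. The assumed algorithm must therefore return a solution with stretch below 3 and cost at most $\alpha(K+1)$.

Suppose a no-instance had such a solution. The cost bound prevents a cluster from containing both a point of a padding block and a point outside that block. The stretch bound allows a set-block point to be served only from its own block.

Call a cluster *active* if its center is in a set block and it is not a singleton. Active clusters have radius at least $1/3$, so there are at most $t$ of them. Each contains at most $Ds+s$ set-block points, and it contains clients only of elements in its center's set. By Lemma 12, the active clusters together contain at most $Ds(1-1/J)$ clients. Every other cluster is a singleton, consists of clients, or lies in one padding block, so it has at most $Ds$ points. The number of retained points is thus at most
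$$kDs+ts+Ds(1-1/J)=kDs+Ds<kDs+ks=kq.$$
This violates the outlier budget. Checking the algorithm's output therefore decides Multicolored Clique. □

## 6 Extension to Relaxed Outlier Budgets

In this section, we show that a small relative increase in $z$ restores stretch 2. We combine the capture rule of Anonymous (2026) with pivot sampling, which Ding et al. (2019) used for $k$-center with extra outliers.

**Theorem 14.** *Let $F=P$, let $\Phi$ be as in Theorem 9, and let $\varepsilon,\delta\in(0,1]$. There is a randomized algorithm with running time $(2k/(\varepsilon\delta))^{O(k)}N^{O(1)}$ and the following guarantee. If $\mathrm{OPT}_\Phi<\infty$, then with probability at least $1/2$ it returns at most $k$ clusters and at most $(1+\delta)z$ outliers, with stretch 2 and cost at most $(2+\varepsilon)\mathrm{OPT}_\Phi$.*

*Proof.* Cost zero is handled as before. Guess the largest optimal radius $\Delta$, and guess all $k$ radii rounded up to multiples of $\varepsilon\Delta/(2k)$. By (1), the correct profile $R$ satisfies $\Phi(R)\le(1+\varepsilon/2)\mathrm{OPT}_\Phi$.

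Put $a=\lfloor\delta z/k\rfloor$, sort $P$ by nondecreasing priority, and start with $U=P$. Perform at most $k$ rounds, stopping once $|U|\le z+ka$. In each round, choose a pivot $p$ uniformly from the first $z+ka+1$ points of $U$, and choose an unused label $j$ uniformly. Remove from $U$, as a cluster centered at $p$, all points $x$ with $d(p,x)\le2\min\{R_j,\rho(x)\}$.

Call a point of $U$ *live* if it belongs to an optimal cluster whose label is unused. A round *succeeds* if $p$ is among the first $a+1$ live points and $j$ is the label of its cluster. In that case, each remaining member $x$ of this cluster that follows $p$ is removed, because
$$d(p,x)\le\min\{2R_j,\rho(p)+\rho(x)\}\le2\min\{R_j,\rho(x)\}.$$
At most $a$ members are left behind. Hence, after $i$ successful rounds, at most $z+ia$ points of $U$ are not live.

If another round is performed, then $i<k$, so the sampled prefix contains the first $a+1$ live points. That round succeeds with probability at least
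$$\frac{a+1}{k(z+ka+1)}\ge\frac\delta{2k^2},$$
where we used $z<k(a+1)/\delta$. If all rounds succeed, the process ends with $|U|\le z+ka\le(1+\delta)z$, with stretch 2, and with cost at most $2\Phi(R)$. Run $\lceil(2k^2/\delta)^k\rceil$ trials for each profile, and return the cheapest outcome that meets the relaxed budget. □

## 7 Conclusion

With both budgets enforced exactly, the service threshold is 2 when $k+z$ is the parameter and 3 when $k$ alone is. The upper bound holds because, once candidate clusters are spread out, one enlargement compensates for all their overlaps, even though it can extend only toward larger priorities. We leave open whether stretch exactly 3 is attainable in time FPT in $k$, and whether the sum objective admits a cost factor below 3 at stretch $3+\varepsilon$.
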